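\documentclass[letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,booktabs,parskip}
\usepackage{algorithm,algorithmic,hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wid}{w}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\begin{center}
{\Large Carath\'eodory's Theorem with Well-Conditioned Simplices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Carath\'eodory's theorem places every point of a compact convex set in a nondegenerate simplex of vertices, but this simplex may be arbitrarily flat. We prove a quantitative version with no dependence on the dimension or the diameter. In the $\ell_p$-norm, $p\in\left[2,+\infty\right[$, every point is within $\frac32\sqrt{p-1}\,\epsilon$ of a simplex of vertices in which any two disjoint faces are more than $\epsilon$ apart. Hence, if any $d+2$ vertices admit a Radon partition up to an error $\epsilon$, then $d+1$ vertices suffice for that accuracy. The exact and the approximate Carath\'eodory theorems both follow from our result. The proof analyzes a greedy pruning algorithm, which also gives a Frank-Wolfe method whose active sets have a guaranteed pyramidal width on every feasible region. In an arbitrary norm, we show that $d+1$ vertices achieve the accuracy $\mathcal{O}(\epsilon\ln(d+2))$. For $p\in\{1,+\infty\}$, we show that no dimension-free guarantee on the shape of the simplex is possible.
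\end{abstract}

\section{Introduction}

Let $\mathcal{C}\subset\R^n$ be a compact convex set and $x^*\in\mathcal{C}$. Carath\'eodory's theorem \cite{cara} writes $x^*$ as a convex combination of \emph{affinely independent} vertices, and the bound $n+1$ on their number is a consequence of this independence. The approximate Carath\'eodory theorem \cite{pisier,barman} provides $\mathcal{O}(pD_p^2/\epsilon^2)$ vertices when an error $\epsilon$ in the $\ell_p$-norm is tolerated, where $p\in\left[2,+\infty\right[$ and $D_p$ is the diameter of $\mathcal{C}$. It bounds the number of vertices but says nothing about their independence. If we accept an error of order $\epsilon$, can we discard \emph{every} vertex that is redundant at scale $\epsilon$?

To make this precise, call \emph{width} of a finite set the least distance between the convex hulls of two complementary nonempty parts. The width is positive exactly when the set is affinely independent. For a Euclidean simplex it equals the pyramidal width \cite{lj,pena}, which governs the linear convergence of corrective variants of the Frank-Wolfe algorithm (FW) \cite{fw}. The pyramidal width can be exponentially small even for random polytopes \cite{rs}. We ask whether $x^*$ is always within $\mathcal{O}(\epsilon)$ of a simplex of vertices of width greater than $\epsilon$. If so, $d_\epsilon+1$ vertices suffice, where $d_\epsilon$ is the largest dimension of such a simplex. This would be Carath\'eodory's count, with the dimension of $\mathcal{C}$ measured at scale $\epsilon$.

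Earlier work concerns the number of vertices. The order $pD_p^2/\epsilon^2$ is optimal in the worst case and is attained by mirror descent \cite{mirrokni}. Combettes and Pokutta \cite{cp} obtained it via FW and improved it under several geometric assumptions. They also observed that corrective steps give much sparser solutions in practice, and left open a precise estimate of this effect. Their paper is our starting point. Uniformly smooth norms are treated in \cite{ivanov}, and bounds in terms of vector balancing constants are given in \cite{dntt,rr}. Sharp dimension-dependent Euclidean constants appear in \cite{tinarrage}, and optimal exponents in Banach spaces in \cite{ik}. Approximate Radon partitions and their relation to shattering are studied in \cite{ik,ijn}. Well-conditioned subfamilies are the subject of restricted invertibility \cite{bt}, where the subfamily is not required to represent a given point. We are not aware of an earlier dimension-free answer to the question above, even in the Euclidean norm.

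\begin{table}[h]
\caption{Summary of the results. Constants in $\mathcal{O}(\cdot)$ and $\Omega(\cdot)$ are absolute and $\delta\in\left]0,1\right]$. The last row is a lower bound.}
\label{tab}
\centering\small
\begin{tabular}{lllll}
\toprule
\textbf{Norm}&\textbf{Cardinality}&\textbf{Width}&\textbf{Error}&\\
\midrule
$\ell_p$, $p\in\left[2,+\infty\right[$&$d_\epsilon+1$&$>\epsilon$&$\frac32\sqrt{p-1}\,\epsilon$&Theorem~\ref{th:main}\\
\midrule
Any&$d_\epsilon+1$&--&$\mathcal{O}(\epsilon\ln(d_\epsilon+2))$&Theorem~\ref{th:any}\\
&$(1+\delta)d_\epsilon+1$&--&$\mathcal{O}(\epsilon\ln(2/\delta))$&Theorem~\ref{th:any}\\
\midrule
$\ell_1$&--&$>\epsilon$&$\Omega(\epsilon\sqrt{\ln n})$&Theorem~\ref{th:l1}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.} We answer the question positively for all $p\in\left[2,+\infty\right[$ (Table~\ref{tab}). In the Euclidean norm, the error is $3\epsilon/2$, and no constant below $1/2$ is possible. The solution is built by Carath\'eodory's elimination procedure, applied to the \emph{best} approximate affine dependency with a random sign. Our main estimate is that this process has expected quadratic variation $\mathcal{O}(\epsilon^2)$ in every norm, however many vertices it removes. It therefore applies to all smooth objectives and can serve as a corrective step in FW. For norms that are not smooth, the guarantee on the width can fail. A different argument, based on the Borsuk-Ulam theorem, shows that the cardinality $d_\epsilon+1$ is still attainable at the cost of a logarithm in the error.

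\paragraph{Outline.} Section~\ref{sec:not} sets up the notation. We analyze the pruning algorithm in Section~\ref{sec:prune} and apply it to the approximate Carath\'eodory problem and to FW in Section~\ref{sec:app}. Section~\ref{sec:any} treats the remaining norms, with two proofs deferred to Appendix~\ref{apx}. Section~\ref{sec:lower} contains the lower bounds.

\section{Notation and definitions}
\label{sec:not}

We equip $\R^n$ with a norm $\|\cdot\|$. Throughout, $\mathcal{V}\subset\R^n$ is a nonempty set such that $\mathcal{C}=\conv\mathcal{V}$ is compact, with diameter $D$. We call the elements of $\mathcal{V}$ vertices, although they need not be extreme points. Vectors $a\in\R^\mathcal{V}$ are finitely supported, $e_v$ is the canonical vector indexed by $v$, and $Va=\sum_va_vv$. For $\mathcal{S}\subset\mathcal{V}$, let $\Delta(\mathcal{S})$ be the set of probability vectors supported in $\mathcal{S}$, and let $\mathcal{H}(\mathcal{S})$ be the space of vectors supported in $\mathcal{S}$ whose entries sum to $0$. The cardinality of a decomposition $x=V\mu$, where $\mu\in\Delta(\mathcal{V})$, is $|\supp\mu|$. A minimum over the empty set is $+\infty$.

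The \emph{width} of a finite nonempty set $\mathcal{S}\subset\mathcal{V}$ is
\begin{align}
\wid(\mathcal{S})
=\min_{\varnothing\neq\mathcal{A}\subsetneq\mathcal{S}}\dist(\conv\mathcal{A},\conv(\mathcal{S}\setminus\mathcal{A}))
=\min_{a\in\mathcal{H}(\mathcal{S})\setminus\{0\}}\frac{2\|Va\|}{\|a\|_1}.\label{width}
\end{align}
The two expressions agree because the vectors $a\in\mathcal{H}(\mathcal{S})$ with $\|a\|_1=2$ are the differences of two probability vectors with disjoint supports. Passing to a subset can only increase the width. For $\epsilon\geq0$, the \emph{dimension of $\mathcal{V}$ at scale $\epsilon$} is
\begin{align*}
d_\epsilon=\max\{|\mathcal{S}|-1\mid\mathcal{S}\subset\mathcal{V},\ \wid(\mathcal{S})>\epsilon\}.
\end{align*}
Thus $d_0$ is the affine dimension of $\mathcal{C}$. We have $d_\epsilon\leq d$ if and only if any $d+2$ vertices admit an \emph{$\epsilon$-Radon partition}, i.e., a partition into two parts whose convex hulls are at distance at most $\epsilon$. This is an affine form of the fat-shattering dimension \cite{mv} of the dual unit ball on $\mathcal{V}$.

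The condition $d_\epsilon\leq d$ is much weaker than being close to a $d$-dimensional affine subspace. For even $d$, an orthonormal basis of $\R^n$ satisfies it with $\epsilon=2/\sqrt{d+2}$, although most basis vectors are at distance nearly $1$ from any such subspace when $n\gg d$.

For $\mu\in\Delta(\mathcal{V})$ and $a$ supported in $\supp\mu$, let $\|a\|_\mu^2=\sum_{v\in\supp\mu}a_v^2/\mu_v$. The \emph{conditioning} of $\mu$ is
\begin{align}
\sigma(\mu)=\min_{a\in\mathcal{H}(\supp\mu)\setminus\{0\}}\frac{\|Va\|}{\|a\|_\mu}.\label{sigma}
\end{align}
If $\supp\mu\subset\supp\nu$, the relative entropy is $\KL(\mu,\nu)=\sum_v\mu_v\ln(\mu_v/\nu_v)$. By Jensen's inequality,
\begin{align}
\KL(\mu,\nu)\leq\ln\sum_v\frac{\mu_v^2}{\nu_v}=\ln\left(1+\|\mu-\nu\|_\nu^2\right).\label{klchi}
\end{align}
A differentiable function $f$ is $L$-smooth on $\mathcal{C}$, where $L>0$, if $f(y)\leq f(x)+\langle y-x,\nabla f(x)\rangle+(L/2)\|y-x\|^2$ for all $x,y\in\mathcal{C}$.

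\begin{fact}[{\cite[Lem.~3.1]{cp}}]
\label{fact:lp}
For $p\in\left[2,+\infty\right[$, the function $x\mapsto\frac12\|x-x^*\|_p^2$ is convex and $(p-1)$-smooth with respect to the $\ell_p$-norm.
\end{fact}

A set $\Sigma\subset\{-1,1\}^m$ \emph{shatters} $I\subset\llbracket1,m\rrbracket$ if every sign vector on $I$ is the restriction of an element of $\Sigma$. We use Pajor's form of the Sauer-Shelah lemma.

\begin{fact}[\cite{pajor}]
\label{fact:pajor}
Every $\Sigma\subset\{-1,1\}^m$ shatters at least $|\Sigma|$ sets.
\end{fact}

\section{Pruning a convex decomposition}
\label{sec:prune}

Our goal is to reach a decomposition with large conditioning, since this controls both the shape of the simplex and the weights.

\begin{lemma}
\label{lem:sigma}
Let $\mu\in\Delta(\mathcal{V})$ and $\sigma(\mu)>\rho\geq0$. Then $\wid(\supp\mu)>2\rho$. Moreover, if $|\supp\mu|\geq2$, then $\mu_v>\rho^2/D^2$ for all $v\in\supp\mu$.
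\end{lemma}

\begin{proof}
The Cauchy-Schwarz inequality gives $\|a\|_1\leq\|a\|_\mu$, so the first claim follows from~\eqref{width}. For the second, take $a=e_v-\mu$. Then $\|a\|_\mu^2=(1-\mu_v)/\mu_v$ and $\|Va\|\leq(1-\mu_v)D$, so $\rho^2<\mu_v(1-\mu_v)D^2$.
\end{proof}

The classical proof of Carath\'eodory's theorem moves the weights along an affine dependency until one of them vanishes. Algorithm~\ref{alg} does the same with approximate dependencies. Walks that eliminate variables in this way are familiar from discrepancy theory \cite{bf,gsw}. The feature we exploit is that the direction is always a minimizer in~\eqref{sigma}.

\begin{algorithm}[h]
\caption{$\mathrm{Prune}(\lambda,\rho)$}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Weights $\lambda\in\Delta(\mathcal{V})$, threshold $\rho\geq0$.
\STATE $\mu_0\leftarrow\lambda$, $t\leftarrow0$
\WHILE{$\sigma(\mu_t)\leq\rho$}
\STATE $a_t\leftarrow$ a minimizer in~\eqref{sigma} for $\mu_t$, scaled so that $\max_{v\in\supp\mu_t}|[a_t]_v|/[\mu_t]_v=1$\label{line:dir}
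\STATE $\mu_{t+1}\leftarrow\mu_t+\xi_ta_t$, where $\xi_t$ is an independent uniform sign
\STATE $t\leftarrow t+1$
\ENDWHILE
\RETURN $\mu_t$
\end{algorithmic}
\end{algorithm}

Ties in Line~\ref{line:dir} are broken by a fixed rule. In the Euclidean norm, this line is a singular vector computation: with $a_v=\sqrt{\mu_v}\,y_v$, it minimizes $\|\sum_vy_v\sqrt{\mu_v}\,v\|_2$ over the unit vectors $y$ orthogonal to $(\sqrt{\mu_v})_v$.

\begin{theorem}
\label{th:prune}
In any norm, Algorithm~\ref{alg} stops almost surely. Its number of iterations $T$ and its output $\mu\in\Delta(\supp\lambda)$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item $\sigma(\mu)>\rho$, $\E\mu=\lambda$, and $\E T\leq2\,\E(|\supp\lambda|-|\supp\mu|)$;
\item $\E\sum_{t<T}\|Va_t\|^2\leq9\rho^2$;
\item $\E f(V\mu)\leq f(V\lambda)+\frac92L\rho^2$ for every function $f$ that is $L$-smooth on $\mathcal{C}$.
\end{enumerate}
\end{theorem}

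\begin{proof}
(i) By the scaling of $a_t$, both vectors $\mu_t\pm a_t$ belong to $\Delta(\supp\mu_t)$, and at least one of them has a smaller support. Hence $|\supp\mu_t|+t/2$, stopped at $T$, is a nonnegative supermartingale. This gives the bound on $\E T$. The sequence $(\mu_t)$ is a bounded martingale, so $\E\mu=\lambda$.

(ii) The claim is trivial if $\rho=0$, so let $\rho>0$. For every integer $i\geq0$, let $T_i$ be the first time $t$ such that $\sigma(\mu_t)>2^{-i}\rho$. Then $T=T_0\geq T_1\geq\cdots$. If $t<T$ and $Va_t\neq0$, then $\sigma(\mu_t)>0$, so $T_{i+1}\leq t<T_i$ for some $i$.

Fix $i$, put $r=2^{-i}\rho$, and condition on the history up to time $T_{i+1}$. Let $\nu=\mu_{T_{i+1}}$ and $\nu'=\mu_{T_i}$. Below, sums in $t$ range over $T_{i+1}\leq t<T_i$. For such $t$, we have $a_t\in\mathcal{H}(\supp\nu)$, $\sigma(\nu)>r/2$, and $\sigma(\mu_t)\leq r$. Therefore
\begin{align}
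\frac r2\|a_t\|_\nu\leq\|Va_t\|\leq r\|a_t\|_{\mu_t}.\label{sandwich}
\end{align}
Let $Q=\E\sum_t\|Va_t\|^2/r^2$, which is finite because $\|a_t\|_{\mu_t}\leq1$. The norm $\|\cdot\|_\nu$ is Euclidean and martingale increments are orthogonal, so the left inequality in~\eqref{sandwich} gives
\begin{align}
\E\|\nu'-\nu\|_\nu^2=\E\sum_t\|a_t\|_\nu^2\leq4Q.\label{chi}
\end{align}
Next, for $|u|\leq1$,
\begin{align*}
\varphi(u)=\frac{(1+u)\ln(1+u)+(1-u)\ln(1-u)}{2}=\sum_{k\geq1}\frac{u^{2k}}{2k(2k-1)}\geq\frac{u^2}{2}.
\end{align*}
Thus the expected increase of the relative entropy at iteration $t$ is
\begin{align*}
\frac{\KL(\mu_t+a_t,\nu)+\KL(\mu_t-a_t,\nu)}{2}-\KL(\mu_t,\nu)
=\sum_{v\in\supp\mu_t}[\mu_t]_v\,\varphi\!\left(\frac{[a_t]_v}{[\mu_t]_v}\right)
\geq\frac12\|a_t\|_{\mu_t}^2.
\end{align*}
The function $\KL(\cdot,\nu)$ is bounded on $\Delta(\supp\nu)$, so we may sum over $t$ by optional stopping. Using the right inequality in~\eqref{sandwich}, then~\eqref{klchi}, and finally Jensen's inequality with~\eqref{chi}, we obtain
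\begin{align*}
Q\leq2\,\E\KL(\nu',\nu)\leq2\,\E\ln\left(1+\|\nu'-\nu\|_\nu^2\right)\leq2\ln(1+4Q).
\end{align*}
The function $q\mapsto q-2\ln(1+4q)$ is convex, vanishes at $0$, and is positive at $27/4$ since $2\ln28<6.7$. Hence $Q\leq27/4$. Removing the conditioning and summing over $i$,
\begin{align*}
\E\sum_{t<T}\|Va_t\|^2\leq\frac{27}{4}\sum_{i\geq0}4^{-i}\rho^2=9\rho^2.
\end{align*}

(iii) Apply the smoothness inequality between $V\mu_t$ and $V\mu_{t+1}$. The linear term has conditional mean zero, so summing over $t<T$ and using (ii) gives the claim.
\end{proof}

The entropy argument alone would bound the sum in (ii) by $2\rho^2\ln|\supp\lambda|$. The greedy choice of directions supplies the left inequality in~\eqref{sandwich}, which removes the logarithm.

\section{Application to the approximate Carath\'eodory problem}
\label{sec:app}

\subsection{The case \texorpdfstring{$p\in\left[2,+\infty\right[$}{p in [2,+inf[}}

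We can now prove our main result.

\begin{theorem}
\label{th:main}
Let $p\in\left[2,+\infty\right[$ and equip $\R^n$ with the $\ell_p$-norm. For all $x^*\in\mathcal{C}$ and $\epsilon\geq0$, there exist $\mathcal{S}\subset\mathcal{V}$ and $x\in\conv\mathcal{S}$ such that
\begin{align*}
\wid(\mathcal{S})>\epsilon\qquad\text{and}\qquad\|x-x^*\|_p\leq\frac32\sqrt{p-1}\,\epsilon.
\end{align*}
In particular, $|\mathcal{S}|\leq d_\epsilon+1$. If $|\mathcal{S}|\geq2$, then every vertex of $\mathcal{S}$ has weight greater than $\epsilon^2/(4D_p^2)$ in $x$.
\end{theorem}

\begin{proof}
Write $x^*=V\lambda$ and let $\mu=\mathrm{Prune}(\lambda,\epsilon/2)$. By Theorem~\ref{th:prune} and Fact~\ref{fact:lp},
\begin{align*}
\E\|V\mu-x^*\|_p^2\leq\frac94(p-1)\epsilon^2.
\end{align*}
Choose an outcome that satisfies this bound, put $\mathcal{S}=\supp\mu$ and $x=V\mu$, and apply Lemma~\ref{lem:sigma}.
\end{proof}

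The same proof works in any norm for which $\frac12\|\cdot\|^2$ is $L$-smooth, with $L$ in place of $p-1$.

For $\epsilon=0$, Theorem~\ref{th:main} is Carath\'eodory's theorem. For an accuracy $\eta>0$, the choice $\epsilon=2\eta/(3\sqrt{p-1})$ and the bound on the weights give at most $\max\{1,9(p-1)D_p^2/\eta^2\}$ vertices, which is the approximate Carath\'eodory theorem. The bound in terms of $d_\epsilon$ can be restated as follows.

\begin{corollary}
\label{cor:radon}
Let $p\in\left[2,+\infty\right[$. If any $d+2$ vertices admit an $\epsilon$-Radon partition in the $\ell_p$-norm, then every point of $\mathcal{C}$ is within $\frac32\sqrt{p-1}\,\epsilon$ of a convex combination of at most $d+1$ vertices.
\end{corollary}

\subsection{Frank-Wolfe with well-conditioned active sets}

An initial decomposition of $x^*$ is not needed, because FW can supply the vertices. Let $f$ be convex and $L$-smooth on $\mathcal{C}$ in an arbitrary norm. Start from a vertex $x_0=V\lambda_0$, where $\lambda_0=e_{x_0}$. At iteration $t$, FW computes a vertex $v_t$ minimizing $\langle\cdot,\nabla f(x_t)\rangle$ and sets
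\begin{align}
\lambda_{t+1}=(1-\gamma_t)\lambda_t+\gamma_te_{v_t},\qquad x_{t+1}=V\lambda_{t+1},\qquad\text{where }\gamma_t=\frac{2}{t+2}.\label{fw}
\end{align}
The gap $h_t=f(x_t)-\min_\mathcal{C}f$ satisfies $h_{t+1}\leq(1-\gamma_t)h_t+\gamma_t^2LD^2/2$, and so $h_t\leq2LD^2/(t+2)$ for $t\geq1$ \cite{jaggi}. We can prune once at the end, or after every iteration.

\begin{corollary}
\label{cor:once}
Let $\delta>0$ and $t=\lceil4LD^2/\delta\rceil$. Then $\mu=\mathrm{Prune}(\lambda_t,\frac13\sqrt{\delta/L})$ satisfies
\begin{align*}
\E f(V\mu)-\min_\mathcal{C}f\leq\delta\qquad\text{and}\qquad\wid(\supp\mu)>\frac23\sqrt{\frac\delta L}.
\end{align*}
The expected number of pruning iterations is at most $2t$.
\end{corollary}

\begin{proof}
We have $h_t\leq\delta/2$ and $|\supp\lambda_t|\leq t+1$. Apply Theorem~\ref{th:prune} and Lemma~\ref{lem:sigma}.
\end{proof}

With the objective of Fact~\ref{fact:lp}, this realizes Theorem~\ref{th:main} up to constants, using the same order of linear minimizations as in \cite{cp}.

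\begin{corollary}
Replace $\lambda_{t+1}$ in~\eqref{fw} with $\mathrm{Prune}(\lambda_{t+1},\gamma_tD/3)$ at every iteration. Then for all $t\geq1$,
\begin{align*}
\E f(x_t)-\min_\mathcal{C}f\leq\frac{4LD^2}{t+2}\qquad\text{and}\qquad\wid(\supp\lambda_t)>\frac{4D}{3(t+1)}.
\end{align*}
The expected total number of pruning iterations used to compute $x_t$ is at most $2t$.
\end{corollary}

\begin{proof}
Pruning adds at most $\gamma_t^2LD^2/2$ to the expected gap, so $\E h_{t+1}\leq(1-\gamma_t)\E h_t+\gamma_t^2LD^2$. The rate follows by induction from $\gamma_0=1$ and $(t+1)(t+3)\leq(t+2)^2$. The width is given by Lemma~\ref{lem:sigma}. Each iteration adds at most one vertex, so the last claim follows from Theorem~\ref{th:prune}(i).
\end{proof}

\section{The case \texorpdfstring{$p\in\left[1,2\right[\cup\{+\infty\}$}{p in [1,2[ or p=+inf} and arbitrary norms}
\label{sec:any}

Without smoothness, the quadratic variation no longer controls the distance to $x^*$. We show that the cardinality in Corollary~\ref{cor:radon} can nevertheless be kept.

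\begin{theorem}
\label{th:any}
There is an absolute constant $C$ such that the following holds in every norm. Let $\epsilon\geq0$, $d=d_\epsilon$, and let $i\geq1$ be an integer. Then for every $x^*\in\mathcal{C}$, there is a point $x\in\mathcal{C}$ with cardinality at most $d+i$ such that
\begin{align*}
\|x-x^*\|\leq C\epsilon\ln\left(2+\frac di\right).
\end{align*}
\end{theorem}

The choices $i=1$ and $i=\lfloor\delta d\rfloor+1$ give the two middle rows of Table~\ref{tab}. The proof starts from a coarse bound with $\mathcal{O}(d+1)$ vertices. We use it twice: first on $\mathcal{V}$, and then on the coordinate functionals of the set of approximate dependencies. The second use lets us remove the excess vertices in large groups.

\subsection{A coarse bound}

In this subsection, $\|\cdot\|$ may be a seminorm, and $h=d_\epsilon+1$. The first lemma uses the double sampling argument from the theory of $\epsilon$-nets \cite{hw,kpw}.

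\begin{lemma}
\label{lem:transfer}
Let $\lambda\in\R^\mathcal{V}$ be nonnegative and nonzero, and let $\nu\in\Delta(\supp\lambda)$. Then there are nonnegative vectors $\alpha$ and $\beta\leq\lambda$ such that $\alpha$ is supported on at most $50h$ points of $\supp\lambda$ and
\begin{align}
\|\alpha\|_1=\|\beta\|_1,\qquad\|V(\alpha-\beta)\|\leq\epsilon\|\beta\|_1,\label{pair}
\end{align}
and such that $\nu(\supp(\lambda-\beta))\leq1/2$.
\end{lemma}

\begin{proof}
Call two nonempty sets \emph{separated} if their convex hulls are at distance greater than $\epsilon$. We first show that there is a nonempty set $\mathcal{S}\subset\supp\lambda$ with $|\mathcal{S}|\leq50h$ such that every set $\mathcal{R}$ separated from $\mathcal{S}$ satisfies $\nu(\mathcal{R})\leq1/2$.

Suppose not, and draw $52h$ independent points from $\nu$. Given the first $50h$ points, the last $2h$ are separated from them with probability at least $4^{-h}$. Let $\Sigma\subset\{-1,1\}^{52h}$ be the set of sign vectors that split the sample into two separated parts. By exchangeability,
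\begin{align*}
\E|\Sigma|\geq4^{-h}\binom{52h}{2h}\geq169^h.
\end{align*}
The points indexed by a set shattered by $\Sigma$ are distinct and have width greater than $\epsilon$, so there are at most $h$ of them. By Fact~\ref{fact:pajor}, $|\Sigma|\leq\sum_{l\leq h}\binom{52h}{l}\leq(52e)^h<142^h$, a contradiction.

Now maximize $\|\beta\|_1$ over the compact set of pairs $(\alpha,\beta)$ satisfying~\eqref{pair}, $\alpha\geq0$, $\supp\alpha\subset\mathcal{S}$, and $0\leq\beta\leq\lambda$. Let $\mathcal{R}=\supp(\lambda-\beta)$. If $\nu(\mathcal{R})>1/2$, then there are $\alpha'\in\Delta(\mathcal{S})$ and $\beta'\in\Delta(\mathcal{R})$ with $\|V(\alpha'-\beta')\|\leq\epsilon$. Adding a small multiple of $(\alpha',\beta')$ contradicts maximality.
\end{proof}

\begin{lemma}
\label{lem:coarse}
For every nonnegative $\lambda\in\R^\mathcal{V}$, there is a nonnegative $\mu$ supported on at most $150h$ points of $\supp\lambda$ such that $\|\mu\|_1=\|\lambda\|_1$ and $\|V(\mu-\lambda)\|\leq3\epsilon\|\lambda\|_1$.
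\end{lemma}

\begin{proof}
We use induction on $|\supp\lambda|$, the case $\lambda=0$ being trivial. Apply Lemma~\ref{lem:transfer} with $\nu=\lambda/\|\lambda\|_1$. Then $\|\beta\|_1\geq\|\lambda\|_1/2$, and $\lambda-\beta$ has a smaller support than $\lambda$. Let $\mu'$ be given by the induction hypothesis for $\lambda-\beta$. The vector $\lambda'=\alpha+\mu'$ has mass $\|\lambda\|_1$ and at most $200h$ nonzero entries.

Apply Lemma~\ref{lem:transfer} to $\lambda'$ and the uniform distribution on its support, obtaining $(\alpha',\beta')$. Then $\mu=\lambda'-\beta'+\alpha'$ has at most $100h+50h$ nonzero entries, and
\[
\|V(\mu-\lambda)\|\leq\epsilon\|\beta\|_1+3\epsilon(\|\lambda\|_1-\|\beta\|_1)+\epsilon\|\lambda\|_1\leq3\epsilon\|\lambda\|_1.\qedhere
\]
\end{proof}

\subsection{Removing the excess vertices}

Let $\Omega$ be a finite set and $\mathcal{F}\subset\R^\Omega$ be a nonempty compact convex set with $\mathcal{F}=-\mathcal{F}$. For an integer $k\geq1$ and $s>0$, we say that $\mathcal{F}$ \emph{has a $(k,s)$-cube} if its projection onto some $k$ coordinates contains $[-s,s]^k$. The next two lemmas describe the two alternatives and are proved in Appendix~\ref{apx}. The second is in the spirit of the results on coordinate sections in \cite{rv}. We put $K=3\cdot10^5$.

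\begin{lemma}
\label{lem:cube}
If $\mathcal{F}$ has a $(k,s)$-cube, then there is $g\in\mathcal{F}$ such that $\|g\|_\infty=s$ and $|g_v|=s$ for at least $k$ coordinates $v$.
\end{lemma}

\begin{lemma}
\label{lem:nocube}
Suppose that $\mathcal{F}$ has no $(k,s)$-cube, and let $\nu$ be a probability distribution on $\Omega$. Then there are $\mathcal{J},\mathcal{U}\subset\Omega$ with $|\mathcal{J}|\leq Kk$ and $\nu(\mathcal{U})\geq1/2$ such that $\sum_{v\in\mathcal{U}}\nu_v|g_v|\leq48s$ for every $g\in\mathcal{F}$ vanishing on $\mathcal{J}$.
\end{lemma}

Together, they show that when $j$ vertices are in excess, some vertices can be removed at a cost of $\mathcal{O}(\epsilon/j)$ each.

\begin{lemma}
\label{lem:remove}
Let $A=800K$ and let $\lambda\in\Delta(\mathcal{V})$ satisfy $|\supp\lambda|=d_\epsilon+1+j$, where $j\geq1$. Then there are $k\in\llbracket1,j\rrbracket$ and $\mu\in\Delta(\supp\lambda)$ such that
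\begin{align*}
|\supp\mu|\leq|\supp\lambda|-\frac k2\qquad\text{and}\qquad\|V(\mu-\lambda)\|\leq A\epsilon\frac kj.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Omega=\supp\lambda$ and
\begin{align*}
\mathcal{F}=\left\{g\in\R^\Omega\ \middle|\ \sum_v\lambda_vg_v=0,\ \sum_v\lambda_v|g_v|\leq2,\ \Big\|\sum_v\lambda_vg_vv\Big\|\leq\epsilon\right\}.
\end{align*}
Suppose that $\mathcal{F}$ has a $(k,s)$-cube with $k\in\llbracket1,j\rrbracket$ and $s=j/(Ak)$. Take $g$ from Lemma~\ref{lem:cube}. Replacing $g$ with $-g$ if necessary, at least $k/2$ of its entries equal $-s$. Then $\mu_v=\lambda_v(1+g_v/s)$ has the required properties.

We now assume that there is no such cube and derive a contradiction. Put $\gamma=1/(8K)$, so that $A\gamma=100$. Let $M\geq0$ be the least integer with $\gamma j2^{-M/2}<1$. For $0\leq l<M$, let
\begin{align*}
k_l=\lceil\gamma j2^{-l/2}\rceil\leq2\gamma j2^{-l/2}.
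\end{align*}
Start from $\mathcal{R}_0=\Omega$. Given $\mathcal{R}_l$, apply Lemma~\ref{lem:nocube} with $k=k_l$, $s=j/(Ak_l)$, and $\nu$ equal to $\lambda$ conditioned on $\mathcal{R}_l$. This gives sets $\mathcal{J}_l$ and $\mathcal{U}_l$, and we may assume $\mathcal{U}_l\subset\mathcal{R}_l$. If $\mathcal{R}_l=\varnothing$, take both sets empty. Let $\mathcal{R}_{l+1}=\mathcal{R}_l\setminus\mathcal{U}_l$. Then $\lambda(\mathcal{R}_l)\leq2^{-l}$ for all $l\leq M$.

Since $\sum_{l\geq0}2^{-l/2}<3.5$, the set $\mathcal{J}=\bigcup_{l<M}\mathcal{J}_l$ has at most $7K\gamma j<j$ elements. So $\Omega\setminus\mathcal{J}$ has at least $d_\epsilon+2$ points, and its width is at most $\epsilon$. By~\eqref{width}, there is $g\in\mathcal{F}$ vanishing on $\mathcal{J}$ with $\sum_v\lambda_v|g_v|=2$. Also $\|g\|_\infty<j/A$, because $\mathcal{F}$ has no $(1,j/A)$-cube. Splitting $\Omega$ into the sets $\mathcal{U}_l$ and $\mathcal{R}_M$, we get
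\begin{align*}
2=\sum_v\lambda_v|g_v|
\leq\sum_{l<M}2^{-l}\frac{48j}{Ak_l}+2^{-M}\frac jA
\leq\frac{48\cdot3.5+1}{A\gamma}=1.69,
\end{align*}
which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:any}]
By Lemma~\ref{lem:coarse}, at a cost of $3\epsilon$ we can start from a decomposition with $d+1+j_0$ vertices, where $j_0\leq149(d+1)$. Apply Lemma~\ref{lem:remove} as long as the excess $j$ is at least $i$. At the end, at most $d+i$ vertices remain. The last application costs at most $A\epsilon$. Any other application lowers the excess from $j$ to some $j'\geq i$ and costs at most
\begin{align*}
2A\epsilon\,\frac{j-j'}{j}\leq2A\epsilon\ln\frac{j}{j'}.
\end{align*}
These terms telescope, so the total error is at most $(3+A+2A\ln(149(1+d/i)))\epsilon$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

The constant $3/2$ in the Euclidean case of Theorem~\ref{th:main} cannot be lowered below $1/2$, as shown by the midpoint of two vertices at distance $\epsilon$. The cardinality $d+1$ in Corollary~\ref{cor:radon} and Theorem~\ref{th:any} cannot be lowered to $d$, whatever the factor in the error, as shown by the barycenter of a large $d$-simplex.

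More is true: the parameter $d_\epsilon$ is an obstruction in \emph{every} set $\mathcal{V}$. Let $\mathcal{S}\subset\mathcal{V}$ have $d_\epsilon+1$ points and width greater than $\epsilon$. By~\eqref{width}, its barycenter is at distance greater than $(1-m/(d_\epsilon+1))\epsilon$ from every convex combination of $m\leq d_\epsilon$ points of $\mathcal{S}$. Hence, for $\delta\in\left]0,1\right]$, any cardinality bound for the accuracy $\delta\epsilon$ that holds for all subsets of $\mathcal{V}$ is at least $(1-\delta)(d_\epsilon+1)$.

Finally, we show that the guarantee on the width does not extend to all norms. The instance uses a Hadamard matrix, as does the cardinality lower bound in \cite{mirrokni,cp}.

\begin{theorem}
\label{th:l1}
Let $n\geq8$ be a power of $2$ and equip $\R^{5n}$ with the $\ell_1$-norm. There are a simplex with vertex set $\mathcal{V}$ and a point $x^*$ in it such that every $\mathcal{S}\subset\mathcal{V}$ with $\wid(\mathcal{S})>8$ satisfies
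\begin{align*}
\dist(x^*,\conv\mathcal{S})>B=\sqrt{\frac{\log_2n-2}{24}}.
\end{align*}
\end{theorem}

\begin{proof}
Let $H\in\{-1,1\}^{n\times n}$ be a Hadamard matrix and $\theta=4B/n$. Write vectors $a\in\R^{4n}$ as four blocks $a^{(1)},\ldots,a^{(4)}\in\R^n$, and define linear maps by
\begin{align*}
Wc=\frac{1}{4n}\left(Hc,-Hc,\frac c\theta,-\frac c\theta\right),\qquad
Pa=4n\theta a^{(3)},\qquad
Va=\big(Pa,\,8nB(a-WPa)\big).
\end{align*}
Then $PWc=c$ and $VWc=(c,0)$ for all $c\in\R^n$. The map $V\colon\R^{4n}\to\R^{5n}$ is injective, so its columns form the vertex set $\mathcal{V}$ of a simplex. Let $\lambda$ be the uniform distribution and $x^*=V\lambda$. It suffices to prove that every $\mu\in\Delta(\mathcal{V})$ with $\|V(\mu-\lambda)\|_1\leq B$ satisfies $\wid(\supp\mu)\leq8$.

Let $c=P(\mu-\lambda)$. Then $\|c\|_1\leq B$ and $\|\mu-\lambda-Wc\|_\infty\leq1/(8n)$. Thus the entries of $4n\mu$ are within $1/2$ of the numbers $1\pm[Hc]_m$ in the first two blocks and $1\pm c_i/\theta$ in the last two. As $\mu\geq0$, we get $\|c\|_\infty\leq3\theta/2$, and so
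\begin{align*}
\|Hc\|_2^2=n\|c\|_2^2\leq n\|c\|_\infty\|c\|_1\leq6B^2.
\end{align*}
Call a row $m$ \emph{blocked} if $\mu^{(1)}_m\mu^{(2)}_m=0$, and a column $i$ \emph{blocked} if $\mu^{(3)}_i\mu^{(4)}_i=0$. A blocked row has $|[Hc]_m|\geq1/2$, so at most $24B^2=\log_2n-2$ rows are blocked. A blocked column has $|c_i|\geq\theta/2$, so at most $2B/\theta=n/2$ columns are blocked.

The columns of $H$ show at most $n/4$ different patterns on the blocked rows. Hence two columns $i\neq j$ that are not blocked agree on all blocked rows, and $a=W(e_i-e_j)$ belongs to $\mathcal{H}(\supp\mu)$. We have $\|Va\|_1=2$. Two columns of $H$ differ in $n/2$ rows, so $\|a\|_1\geq1/2$. By~\eqref{width}, $\wid(\supp\mu)\leq8$.
\end{proof}

Since $\ell_1^m$ embeds linearly and isometrically into $\ell_\infty^{2^m}$, no dimension-free guarantee on the width holds for $p=+\infty$ either.

\section{Final remarks}

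For $p\in\left[2,+\infty\right[$, both conclusions of Carath\'eodory's theorem, the independence of the vertices and their number, hold at every scale with constants that do not depend on $\mathcal{C}$. Three questions remain open. We do not know whether Theorem~\ref{th:main} holds for $p\in\left]1,2\right[$ with a constant depending only on $p$. We do not know whether the logarithm in Theorem~\ref{th:any} is necessary, since Theorem~\ref{th:l1} concerns the width and not the cardinality. Lastly, Line~\ref{line:dir} of Algorithm~\ref{alg} is a nonconvex problem, and we claim an efficient implementation only in the Euclidean norm.

\appendix
\section{Additional proofs}
\label{apx}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
For each $\xi\in\{-1,1\}^k$, choose $g^\xi\in\mathcal{F}$ equal to $s\xi$ on the coordinates of the cube, in such a way that $g^{-\xi}=-g^\xi$. For $y$ on the boundary of $[-1,1]^k$, let
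\begin{align*}
\phi(y)=\sum_\xi g^\xi\prod_{i=1}^k\frac{1+\xi_iy_i}{2}\in\mathcal{F}.
\end{align*}
This vector equals $sy$ on the coordinates of the cube, so $\|\phi(y)\|_\infty\geq s$. Hence $g(y)=s\phi(y)/\|\phi(y)\|_\infty$ is a continuous odd map into $\mathcal{F}$ with $\|g(y)\|_\infty=s$. If $k=1$, we are done.

Let $k\geq2$ and let $\tau(y)$ be the $k$-th largest of the numbers $|g(y)_v|$. Suppose that $\tau(y)<s$ for all $y$, and put
\begin{align*}
u(y)_v=\operatorname{sign}(g(y)_v)\max\{|g(y)_v|-\tau(y),0\}.
\end{align*}
The map $u$ is continuous and odd, and $u(y)$ has between $1$ and $k-1$ nonzero entries. Multiply it by a Vandermonde matrix with $k-1$ rows in which any $k-1$ columns are independent. We obtain a continuous odd map from a $(k-1)$-sphere to $\R^{k-1}$ with no zero, contradicting the Borsuk-Ulam theorem \cite{matousek}. So $\tau(y)=s$ for some $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nocube}]
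By scaling, assume $s=1$. Let $z=300k$ and $m=1000z=Kk$.

\emph{Step 1: the dual configuration.} Equip $\R^\Omega$ with the seminorm $\|c\|_\mathcal{F}=\max_{g\in\mathcal{F}}\langle c,g\rangle$, and consider the points $\pm e_v$, $v\in\Omega$. Any $k$ of them have a linear combination with seminorm at most $1$ and coefficients of $\ell_1$-norm $1$. This is clear if two of them are opposite. Otherwise, it follows by separating a point of $[-1,1]^k$ from the corresponding projection of $\mathcal{F}$.

Given $2k$ of these points, split them into two groups of size $k$, with coefficient vectors $b$ and $b'$ as above. Choose $\kappa,\kappa'$ with $|\kappa|+|\kappa'|=1$ such that the entries of $\kappa b+\kappa'b'$ sum to $0$. By~\eqref{width}, the $2k$ points have width at most $2$. So Lemma~\ref{lem:coarse} applies to this configuration with $\epsilon=2$ and $h\leq2k$.

\emph{Step 2: counting.} Fix $\omega\in\Omega^m$. For $\xi\in\{-1,1\}^m$, Lemma~\ref{lem:coarse} shows that $\frac1m\sum_i\xi_ie_{\omega_i}$ is within $6$ of a convex combination of at most $z$ of the points $\xi_ie_{\omega_i}$. So there is $Z\subset\llbracket1,m\rrbracket$ with $|Z|=z$ such that
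\begin{align*}
\sum_{i\notin Z}\xi_ig_{\omega_i}\leq6m\quad\text{for all }g\in\mathcal{F}\text{ vanishing on }\{\omega_i\mid i\in Z\}.
\end{align*}
Some set $Z$ works for at least $2^m/\binom mz$ sign vectors. Their restrictions to the complement of $Z$ form a set $\Sigma$ with
\begin{align*}
|\Sigma|\geq2^{m-z}\Big/\binom mz\geq2^m(2000e)^{-z}\geq2^me^{-m/100}.
\end{align*}
If $\Sigma$ shatters $I$, then we can choose $\xi$ to match the signs of $(g_{\omega_i})_{i\in I}$, and we obtain
\begin{align}
\sum_{i\in I}|g_{\omega_i}|\leq6m\quad\text{for all }g\in\mathcal{F}\text{ vanishing on }\{\omega_i\mid i\notin I\}.\label{good}
\end{align}
By Fact~\ref{fact:pajor}, for every $\omega$, at least a fraction $e^{-m/100}$ of the sets $I\subset\llbracket1,m\rrbracket$ satisfy~\eqref{good}.

\emph{Step 3: averaging.} By Hoeffding's inequality, the fraction of sets with $|I|<m/4$ is at most $e^{-m/8}$, and $e^{-m/100}-e^{-m/8}\geq e^{-m/50}$. Draw the $\omega_i$ independently from $\nu$. By averaging, we can fix a set $I$ with $|I|\geq m/4$ and the values $(\omega_i)_{i\notin I}$ so that~\eqref{good} holds with probability at least $e^{-m/50}$ over $(\omega_i)_{i\in I}$. Let $\mathcal{J}=\{\omega_i\mid i\notin I\}$.

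Condition $(\omega_i)_{i\in I}$ on the event~\eqref{good}, and let $\pi$ be the average of its $|I|$ marginal distributions. The conditioned law has relative entropy at most $m/50$ with respect to the product measure. By superadditivity and convexity of the relative entropy, $\KL(\pi,\nu)\leq m/(50|I|)\leq2/25$. By Pinsker's inequality, the total variation distance between $\pi$ and $\nu$ is at most $1/5$. Hence $\mathcal{U}=\{v\mid\pi_v\geq\nu_v/2\}$ satisfies $\nu(\Omega\setminus\mathcal{U})\leq2/5$. Finally, if $g\in\mathcal{F}$ vanishes on $\mathcal{J}$, then taking the conditional expectation in~\eqref{good} gives
\[
\sum_{v\in\mathcal{U}}\nu_v|g_v|\leq2\sum_v\pi_v|g_v|\leq\frac{12m}{|I|}\leq48.\qedhere
\]
\end{proof}

\end{document}
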